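# Gaussian Many-Access Channels with Worst-Case Activity and Polarity: Sharp Energy Bounds at Light and Heavy Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian multiple-access channel with blocklength $n$ and $\ell_n$ users, of which at most $k_n$ are active. The encoders are deterministic, and the error probability must vanish for every active set, every choice of messages, and every choice of the signs (polarities) with which the codewords arrive. We assume that $k_n\to\infty$, $k_n=o(\ell_n)$, $k_n\ln k_n=o(n)$, and $(k_n/n)\ln\ell_n\to\beta<\infty$.

With random activity, a total rate of $R$ nats per channel use, identities included, requires signal-to-noise ratio $e^{2R}-1$. We prove that in the worst case every code requires strictly more, and we determine the penalty at both ends of the load range. As $R\to0$, the minimum signal-to-noise ratio is $2R+4R^2+O(R^3)$, so the wideband slope is halved. As $\beta\to\infty$, the minimum energy is asymptotically $e$ times that for random activity. These results give the light-load and heavy-load asymptotics of the capacity per unit-energy. We also find the exact minimum list-size exponent at every signal-to-noise ratio, provided that $\beta$ exceeds an explicit threshold. For unique decoding at intermediate loads, our bounds do not meet.

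## I. Introduction

The many-access channel (MnAC) of Chen, Chen, and Guo [1] describes a receiver that serves a population of devices whose size grows with the blocklength $n$. Each of $\ell_n$ devices wakes up independently, and $k_n$ of them are active on average. Polyanskiy [2] drew attention to the energy per bit in such systems. Ravi and Koch [3] proved that the capacity per unit-energy has its single-user value if $k_n\ln\ell_n=o(n)$ and vanishes if $k_n\ln\ell_n=\omega(n)$. They also found that orthogonal access can be strictly suboptimal when activity is sporadic. In [4], they showed that the capacity per unit-energy lies strictly between these extremes if $k_n\ln\ell_n=\Theta(n)$.

These results average the error probability over independent activities and messages. Devices that react to a common event are not independent, so one would like a code that works whoever transmits and whatever is sent. If all users are always active, orthogonal access provides this guarantee at no cost in symmetric rate. Sporadic activity removes that option. The users must share signal dimensions, and some combinations of codewords then partly cancel. We ask how much energy the best code must spend on these rare combinations.

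We allow each codeword to arrive with either sign, which is the real-valued counterpart of having no phase synchronization. We consider deterministic codes in the regime $k_n\to\infty$, $k_n=o(\ell_n)$, $k_n\ln k_n=o(n)$, and $(k_n/n)\ln\ell_n\to\beta<\infty$. The table compares our results with those for random activity. Here $R$ is the total rate, $N_0/2$ is the noise variance, and $\dot C$ is the capacity per unit-energy in nats.

| | Random activity | Worst-case activity and polarity |
|---|---|---|
| Minimum signal-to-noise ratio (SNR), $R\to0$ | $2R+2R^2+O(R^3)$ | $2R+4R^2+O(R^3)$ |
| Minimum SNR, $\beta\to\infty$ | $\sim e^{2R}$ | $\sim e^{2R+1}$ |
| $N_0\dot C$, $\beta\to0$ | $1-2\sqrt\beta+O(\beta)$ | $1-2\sqrt{2\beta}+O(\beta)$ |
| $N_0\dot C$, $\beta\to\infty$ | $\sim e^{-2\beta-1}$ | $\sim e^{-2\beta-2}$ |

Thus the worst-case guarantee costs a factor of two in bandwidth at light load and a factor of $e$ (4.34 dB) in energy at heavy load. The converses hold for all codes, and one scheme attains both limits. The same scheme is exactly optimal for list decoding when $\beta$ exceeds a threshold that depends on the SNR. If all polarities are fixed to $+1$, as in [3], the results remain valid for codebooks closed under negation. For unrestricted codebooks on that channel, we show that the heavy-load factor lies between $e/2$ and $e$.

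Dueck [5] showed by a discrete example that maximal and average error probability can lead to different multiple-access capacities. The maximal-error capacity region is unknown in general; see the discussion in [6]. With one message per user, our problem is to recover the support of every sparse $\{0,\pm1\}$-vector with a single measurement matrix. Aeron, Saligrama, and Zhao [7] gave order-wise conditions for worst-case support recovery, and Jin, Kim, and Rao [8] found sharp constants for random supports. Superimposed codes in $\mathbb R^n$ [9] impose a minimum distance rather than reliability in Gaussian noise. We know of no earlier converse for all codes that attains the worst-case constants above.

Section II describes the model. Section III states and proves the main results. Section IV treats fixed polarities and lists what remains open.

## II. Problem Formulation and Preliminaries

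### A. Model and Definitions

User $i\in\{1,\dots,\ell_n\}$ has codewords $\mathbf x_i(1),\dots,\mathbf x_i(M_n)\in\mathbb R^n$. We set $\mathbf x_i(0)=\mathbf 0$ and $\mathbf x_i(-w)=-\mathbf x_i(w)$. A *pattern* is a vector $\mathbf w\in\{-M_n,\dots,M_n\}^{\ell_n}$ with at most $k_n$ nonzero entries. User $i$ is inactive if $w_i=0$. Otherwise its message is $|w_i|$ and its polarity is the sign of $w_i$. The receiver observes
$$\mathbf Y=\mathbf x(\mathbf w)+\mathbf Z,\qquad \mathbf x(\mathbf w)\triangleq\sum_i\mathbf x_i(w_i),\qquad \mathbf Z\sim\mathcal N\big(\mathbf 0,\tfrac{N_0}2I\big).$$

**Definition 1.** An $(n,M_n,E_n,\epsilon)$ code consists of codewords with $\|\mathbf x_i(w)\|^2\le E_n$ and a decoder which, for every pattern $\mathbf w$, outputs $(|w_1|,\dots,|w_{\ell_n}|)$ with probability at least $1-\epsilon$. In a *list code*, the decoder outputs a list of prescribed maximum size, which must contain this vector with probability at least $1-\epsilon$.

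We assume throughout that
$$k_n\to\infty,\qquad k_n=o(\ell_n),\qquad k_n\ln k_n=o(n),\qquad \frac{k_n}n\ln\ell_n\to\beta\in[0,\infty).\tag{1}$$
The case $\beta=0$ lies in the interference-free regime of [3]. The case $\beta>0$ lies on its transition threshold, with $\ell_n$ superpolynomial in $k_n$.

**Definition 2.** A pair $(R,P)$ with $R\ge\beta$ is *achievable* if there are $(n,M_n,E_n,\epsilon_n)$ codes with
$$\frac{k_n}{n}\ln(\ell_nM_n)\to R,\qquad \frac{2k_nE_n}{nN_0}\to P,\qquad \epsilon_n\to0.\tag{2}$$
We write $P^*(R)$ for the infimum of such $P$. We write $\Lambda^*(R,P)$ for the infimum of all $\Lambda\ge0$ for which list codes of size $\lfloor e^{n\Lambda}\rfloor$ can satisfy (2). The *capacity per unit-energy* $\dot C$ is the supremum of $\liminf_n(\ln M_n)/E_n$ over sequences of codes with $\epsilon_n\to0$.

### B. Notation and Preliminary Results

Information is measured in nats. In the proofs we take $N_0=2$ and usually omit the subscript $n$. Let $C(P)\triangleq\frac12\ln(1+P)$ and
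$$C_*(P)\triangleq\max_{z\ge0}\Big\{\ln(1+z)-\frac{z^2}{2P}\Big\}=\ln(1+\tau)-\frac{\tau}{2(1+\tau)},\tag{3}$$
where $\tau=\tau(P)>0$ solves $\tau(1+\tau)=P$. This increasing function also occurs as the spectral efficiency of randomly spread CDMA at unit load [10]. For $b\ge0$, let $s_b\in(0,1]$ solve $s-1-\ln s=b$.

The following benchmark follows from standard arguments.

**Proposition 1.** Assume (1). In the random-activity model of [3], the minimum SNR at total rate $R>0$ is $e^{2R}-1$. For $\beta>0$, the capacity per unit-energy in that model is $s_{2\beta}/N_0$.

*Proof:* See Appendix C.

Our converses use reliability through the next lemma, which applies to every distribution on patterns.

**Lemma 1.** Consider list codes of size $\lfloor e^{n\Lambda}\rfloor$ that satisfy (2), where $\Lambda=0$ means unique decoding. Uniformly over all random patterns $\mathbf W$ and all $\mathbf c\in\mathbb R^n$,
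$$H(\mathbf W)-n\Lambda-o(n)\le I(\mathbf W;\mathbf x(\mathbf W)+\mathbf Z)\le nC\Big(\tfrac1n\mathbb E\|\mathbf x(\mathbf W)-\mathbf c\|^2\Big).$$

*Proof:* There are at most $(2\ell M+1)^k=e^{O(n)}$ patterns, and each message vector corresponds to at most $2^k$ of them. Fano's inequality gives $H(\mathbf W|\mathbf Y)\le n\Lambda+(k+1)\ln2+\epsilon_nO(n)$. The second inequality is the Gaussian maximum-entropy bound. ∎

The lemma remains true if the receiver is told the polarities of all $\ell$ users. Indeed, give the inactive users independent fair signs. The polarities then reveal at most $k\ln2$ nats about $\mathbf W$. So the losses below are not caused by the receiver's ignorance of the signs.

## III. Minimum Energy and Capacity per Unit-Energy

Subsection III-A states the results. Subsection III-B describes the coding scheme, Subsections III-C and III-D contain the two converses, and Subsection III-E derives the consequences for $\dot C$.

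### A. Main Results

**Theorem 1.** Assume (1), and let $R\ge\beta$ and $R>0$.

1) We have $P^*(R)\le C_*^{-1}(R)\le e^{2R+1}$.

2) For every $t\in(0,1]$,
$$P^*(R)\ge e^{2h_t}-1+\frac4t(R-h_t),\qquad h_t\triangleq\frac{1-e^{-2t^2R}}{2t^2}.\tag{4}$$

3) We have $P^*(R)\ge(1-e^{-\beta})^2e^{2R+1}$.

Consequently, $P^*(R)>e^{2R}-1$. Moreover, uniformly over $0\le\beta\le R$,
$$P^*(R)=2R+4R^2+O(R^3)\quad(R\to0),\qquad\quad \frac{P^*(R)}{e^{2R}-1}\to e\quad(\beta\to\infty).\tag{5}$$

*Proof:* Parts 1), 2), and 3) are proved in Subsections III-B, III-C, and III-D. As $t\to0$, the right-hand side (RHS) of (4) is $e^{2R}-1+4tR^2+O(t^2)$, which gives the strict inequality. For $t=1$, it is $2R+4R^2+O(R^3)$. If $R=C_*(P)$, then (3) gives $R=\tau/2+O(\tau^3)$, so $P=\tau+\tau^2$ has the same expansion. The second limit in (5) follows from Parts 1) and 3). ∎

By (5), the minimum energy per nat is $N_0(1+2R+O(R^2))$, compared with $N_0(1+R+O(R^2))$ for random activity. In Verdú's terminology [11], the wideband slope is halved. This already happens for $\beta=0$, where the identities of the users account for a negligible part of the rate.

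**Theorem 2.** Assume (1) with $\beta>0$. Then
$$s_\beta^2\le N_0\dot C<s_{2\beta}.$$
The lower bound is tight at both ends:

1) As $\beta\to0$, $N_0\dot C=1-2\sqrt{2\beta}+O(\beta)$.

2) For every $\beta>0$, $\;e^{-2\beta-2}\le N_0\dot C\le(1-e^{-\beta})^{-2}e^{-2\beta-2}$.

*Proof:* See Subsection III-E.

When there are too many users to identify, $C_*$ is exactly the amount of information that the best code delivers in the worst case.

**Theorem 3.** Assume (1). For every $P>0$, if $R\ge\beta\ge\ln(1+\tau(P))$, then
$$\Lambda^*(R,P)=R-C_*(P).$$

*Proof:* See Subsections III-B and III-D.

### B. Proof of Theorem 1, Part 1), and of the Direct Part of Theorem 3

Sums of random codewords are most crowded near the origin. To protect those sums, the decoder first discards every candidate whose residual points against one of its own codewords.

Fix $R\ge\beta$, $P>0$, and $0<\gamma<C_*(P)$. Put
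$$\nu=n/k,\qquad E=\nu P,\qquad M=\lceil e^{(R-\beta)\nu}\rceil,\qquad L=\ell M,$$
and let $c_0=R+\gamma$ and $c_1=C_*(P)-\gamma$. Then $\ln k=o(\nu)$, and $L\le e^{\nu c_0}$ for large $n$.

Draw the $L$ codewords $\boldsymbol\xi_1,\dots,\boldsymbol\xi_L$ independently and uniformly from the ball of radius $\sqrt E$. We represent a pattern by a vector $\mathbf d\in\{0,\pm1\}^L$ with at most $k$ nonzero entries, so that $\mathbf x(\mathbf d)=\sum_ad_a\boldsymbol\xi_a$. Call $\mathbf d$ *plausible* for $\mathbf y$ if
$$\Big\|d_a\boldsymbol\xi_a-\frac\tau k\big(\mathbf y-\mathbf x(\mathbf d)\big)\Big\|^2\le E\Big(1+\frac{\tau^2/P+2\gamma}{k}\Big)\quad\text{for all }a\in\operatorname{supp}\mathbf d.\tag{6}$$

**Lemma 2.**

1) The transmitted pattern is plausible with probability $1-o(1)$, uniformly over patterns and codebooks.

2) Let $J\subseteq\operatorname{supp}\mathbf d'\setminus\operatorname{supp}\mathbf d$ have $j$ elements. Given $\mathbf Z$ and the codewords outside $J$, the probability that $\mathbf d'$ is plausible for $\mathbf x(\mathbf d)+\mathbf Z$ is at most $e^{-j\nu c_1}$.

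3) For some $\delta>0$, with probability $1-o(1)$ the codebook has the following property. For every $r\ge1$, all patterns $\mathbf d,\mathbf d'$ at Hamming distance $r$ satisfy $\|\mathbf x(\mathbf d)-\mathbf x(\mathbf d')\|^2\ge\delta rE$.

*Proof:* For Part 1), condition (6) holds if $\|\mathbf Z\|^2\le n(1+\gamma P/\tau^2)$ and $2\tau|\langle\boldsymbol\xi_a,\mathbf Z\rangle|\le\gamma E$ for every transmitted codeword. These conditions fail with probability at most $o(1)+2ke^{-\gamma^2E/(8\tau^2)}=o(1)$.

For Part 2), let $\mathbf u_a=d'_a\boldsymbol\xi_a$ for $a\in J$. Up to a fixed translation, the vectors inside the norm in (6) are $\mathbf u_a+\frac\tau k\sum_{b\in J}\mathbf u_b$. This linear map of $\mathbb R^{nj}$ has determinant $(1+j\tau/k)^n$. Comparing volumes, the probability is at most
$$\Big(1+\frac{j\tau}k\Big)^{-n}\Big(1+\frac{\tau^2/P+2\gamma}k\Big)^{nj/2}\le\exp\Big[-j\nu\Big(\ln(1+\tau)-\frac{\tau^2}{2P}-\gamma\Big)\Big].$$
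Here we used $j\le k$ and the concavity of the logarithm. By (3), the RHS equals $e^{-j\nu c_1}$.

For Part 3), the density of a codeword is at most $\Gamma(\frac n2+1)(2e/n)^{n/2}$ times that of $\mathcal N(\mathbf 0,\frac EnI)$. This factor is at most $n$ for large $n$. Since $r\le2k$, a given pair fails with probability at most
$$n^{2k}\Pr\{\chi_n^2<\delta n\}\le n^{2k}(e\delta)^{n/2}.$$
By (1), $k\ln n=o(n)$. There are $e^{O(n)}$ pairs, so a small enough $\delta$ works. ∎

To treat all patterns at once, we bound high moments, as is done for subgraph counts in [12]. Fix $\mathbf d$ and $1\le r\le2k$. To each pattern $\mathbf d'$ at distance $r$ from $\mathbf d$, attach a weight $\omega(\mathbf d')\ge0$ that depends only on the codewords used by $\mathbf d$ and $\mathbf d'$. Suppose that, for every set $J$ as in Lemma 2, the conditional mean of $\omega(\mathbf d')$ given the codewords outside $J$ is at most $b_j$. We claim that $S=\sum_{\mathbf d'}\omega(\mathbf d')$ satisfies
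$$\mathbb E\big[S^{k^2}\big]\le B^{k^2},\qquad B\triangleq(4k^3)^r\max_{0\le j\le k}L^jb_j.\tag{7}$$

To see this, let $m\le k^2$. A product of $m-1$ weights depends on a set $O\supseteq\operatorname{supp}\mathbf d$ of at most $k^3$ codewords. At most $(2L)^j(2k^3)^{r-j}$ patterns $\mathbf d'$ use exactly $j$ codewords outside $O$. Summing over $j\le\min(r,k)$ shows that the conditional mean of $S$ given the codewords in $O$ is at most $B$. Hence $\mathbb E[S^m]\le B\,\mathbb E[S^{m-1}]$, and (7) follows.

*Unique decoding.* Let $R<C_*(P)$, and choose $\gamma$ so that $c_0<c_1$. The decoder selects the plausible pattern whose sum is closest to $\mathbf Y$. Set $\omega(\mathbf d')=0$ if $\|\mathbf x(\mathbf d)-\mathbf x(\mathbf d')\|^2<\delta rE$. Otherwise, let $\omega(\mathbf d')$ be the probability over $\mathbf Z$ that $\mathbf d'$ is plausible and at least as close to $\mathbf Y$ as the transmitted $\mathbf d$.

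By the Gaussian tail bound and Lemma 2, we may take
$$b_j=\min\{e^{-\delta rE/8},e^{-j\nu c_1}\}\le e^{-(1-c_0/c_1)\delta rE/8}\,e^{-j\nu c_0}.$$
Since $\ln k=o(\nu)$, there is a $\delta'>0$ such that $B\le e^{-2\delta'r\nu}$ for large $n$. Markov's inequality and (7) give
$$\Pr\{S>e^{-\delta'r\nu}\}\le e^{-\delta'nk}.$$
There are $e^{O(n)}$ pairs $(\mathbf d,r)$, and $k\to\infty$. So some codebook has the property in Part 3) of Lemma 2 and satisfies $S\le e^{-\delta'r\nu}$ for all $(\mathbf d,r)$. Its maximal error probability is at most $o(1)+\sum_{r\ge1}e^{-\delta'r\nu}=o(1)$.

This proves $P^*(R)\le C_*^{-1}(R)$. Taking $z=\sqrt P$ in (3) gives $C_*(P)\ge\frac12\ln(P/e)$, which completes Part 1) of Theorem 1.

*List decoding.* Under the hypotheses of Theorem 3, $c_0>c_1$. Let $\omega(\mathbf d')$ be the probability over $\mathbf Z$ that $\mathbf d'$ is plausible, and take $b_j=e^{-j\nu c_1}$. Then $B\le e^{n(c_0-c_1)+o(n)}$. As above, some codebook satisfies $S\le e^{n(c_0-c_1+\gamma)}$ for all $(\mathbf d,r)$.

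By Markov's inequality over $\mathbf Z$, at most $e^{n(c_0-c_1+2\gamma)}$ patterns are then plausible with probability $1-o(1)$, uniformly in $\mathbf d$. The decoder lists their message vectors. Letting $\gamma\to0$ gives $\Lambda^*(R,P)\le R-C_*(P)$. ∎

### C. Proof of Theorem 1, Part 2)

Fix a sequence of codes satisfying (2). We construct a random pattern with high entropy and low received energy. The construction repeatedly joins two disjoint groups of users after correlating their signals.

Let $W$ take finitely many values, and let $\mathbf X=\mathbf x(W)$. Let $\mathbf Y_s=s\mathbf X+\mathbf B_s$ for $0\le s\le1$, where $\mathbf B$ is an independent standard Brownian motion in $\mathbb R^n$. Define
$$\hat{\mathbf X}_s=\mathbb E[\mathbf X\mid\mathbf Y_{[0,s]}],\qquad \mathbf U_s=\mathbf Y_s-\int_0^s\hat{\mathbf X}_r\,dr.$$
The innovation process $\mathbf U$ is a standard Brownian motion [13, Ch. 7]. Moreover, $\hat{\mathbf X}_s$ is a bounded function of $(s,\mathbf Y_s)$ that is Lipschitz in $\mathbf Y_s$. Hence $\mathbf U_{[0,s]}$ determines $\mathbf Y_{[0,s]}$.

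We may therefore regard $\hat{\mathbf X}_s$ and the posterior law of $W$ as functionals of $\mathbf U_{[0,s]}$. This is Eldan's stochastic localization [14]; for its use in building couplings, see [15]. The next lemma bounds the mutual information created by running two such functionals on the same Brownian motion.

**Lemma 3.**

1) For $0\le s\le1$, $\;\mathbb E\langle\hat{\mathbf X}_s,\mathbf U_s\rangle\ge2s\,I(W;\mathbf X+\mathbf Z)$.

2) Let the functionals of $W_1$ and $W_2$ be driven by the same $\mathbf U$, and put $c(s)=\mathbb E\langle\hat{\mathbf X}_{1,s},\hat{\mathbf X}_{2,s}\rangle$. Fix $T\in[0,1]$. Given $\mathbf U_{[0,T]}$, draw $W_1$ and $W_2$ independently from their posterior laws. Then both marginal laws are preserved, and
$$\mathbb E\langle\mathbf X_1,\mathbf X_2\rangle=c(T),\qquad I(W_1;W_2)\le\int_0^T\big(c(T)-c(s)\big)\,ds.$$

*Proof:* See Appendix A.

Call a triple $(u,h,q)$ with $0<u\le1$ *attainable* if the following holds. For every sequence of user sets $\mathcal G_n$ with $\liminf|\mathcal G_n|/\ell_n>0$, there are random patterns $\mathbf W$ with at most $uk$ active users, all in $\mathcal G_n$, such that
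$$H(\mathbf W)\ge nh-o(n),\qquad \mathbb E\|\mathbf x(\mathbf W)\|^2\le nq+o(n).$$

The triple $(u,uR,uP)$ is attainable. Indeed, choose $\lfloor uk\rfloor$ users uniformly from $\mathcal G_n$, and give them independent uniform messages and signs. The mean energy is at most $ukE$. The entropy is at least $\lfloor uk\rfloor\ln(|\mathcal G_n|M/k)=nuR+o(n)$.

**Lemma 4.** If $(u,h,q)$ is attainable with $u\le\frac12$ and $h>0$, then, for every $t\in(0,1]$, so is
$$(2u,\;2h-2t^2h^2,\;2q-8th^2).$$

*Proof:* Fix an integer $G\ge2$, and split $\mathcal G_n$ into $G$ parts of nearly equal size. Choose patterns $\mathbf W_1,\dots,\mathbf W_G$ that attain $(u,h,q)$ on these parts, and drive their functionals by the same $\mathbf U$.

By Lemma 1 and Part 1) of Lemma 3, $\mathbb E\langle\hat{\mathbf X}_{a,s},\mathbf U_s\rangle\ge2sn(h-o(1))$ for every $a$. Since $\mathbb E\|\mathbf U_s\|^2=ns$, the Cauchy–Schwarz inequality gives
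$$\mathbb E\Big\|\sum_{a=1}^G\hat{\mathbf X}_{a,s}\Big\|^2\ge4snG^2(h-o(1))^2.$$
Each diagonal term $\mathbb E\|\hat{\mathbf X}_{a,s}\|^2$ is at most $n(q+o(1))$. Put $\eta=(q+1)/(G-1)$. For large $n$ and all $s\in[0,1]$, it follows that
$$\bar c(s)\triangleq\frac1{nG(G-1)}\sum_{a\ne b}\mathbb E\langle\hat{\mathbf X}_{a,s},\hat{\mathbf X}_{b,s}\rangle\ge4h^2s-\eta.\tag{8}$$

The function $\bar c$ is deterministic and continuous. Let $T$ be the smallest $s$ with $\bar c(s)\ge4h^2t-\eta$. By (8), $T\le t$. If $T>0$, then $\bar c(T)=4h^2t-\eta$, so
$$\int_0^T\big(\bar c(T)-\bar c(s)\big)\,ds\le\int_0^T4h^2(t-s)\,ds\le2t^2h^2.\tag{9}$$
If $T=0$, then (9) is trivial.

Now choose a pair $a\ne b$ uniformly, couple $\mathbf W_a$ and $\mathbf W_b$ as in Lemma 3, and set $\mathbf W=\mathbf W_a-\mathbf W_b$. The two groups are disjoint and all polarities are allowed, so $\mathbf W$ is a pattern with at most $2uk$ active users. Given $(a,b)$, it determines both $\mathbf W_a$ and $\mathbf W_b$. Lemma 3 and (9) yield
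$$H(\mathbf W)\ge H(\mathbf W\mid a,b)\ge n(2h-2t^2h^2)-o(n)$$
and
$$\mathbb E\|\mathbf x(\mathbf W)\|^2\le2nq-2n\bar c(T)+o(n)\le n(2q-8th^2+2\eta)+o(n).$$
This holds for every fixed $G$. Letting $G\to\infty$ sufficiently slowly with $n$ proves the lemma. ∎

Write $h'$ and $q'$ for the new values in Lemma 4. They satisfy
$$1-2t^2h'=(1-2t^2h)^2,\qquad q'-\tfrac4th'=2\big(q-\tfrac4th\big).$$
Start from $(2^{-j},2^{-j}R,2^{-j}P)$ with $2^j>2R$, and apply the lemma $j$ times. The first identity shows that $h$ stays positive. We reach an attainable triple $(1,h,q)$ with
$$h=\frac{1-(1-2t^2R/2^j)^{2^j}}{2t^2},\qquad q=P-\frac4t(R-h).$$
Lemma 1 requires $h\le C(q)$, that is, $P\ge e^{2h}-1+\frac4t(R-h)$. Letting $j\to\infty$ gives (4). ∎

### D. Proof of Theorem 1, Part 3), and of the Converse Part of Theorem 3

Part 3) is trivial for $\beta=0$, so let $\beta>0$. Consider list codes as in Lemma 1. We bound the crowding of the received points from above using reliability, and from below using Fourier analysis.

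Let $\mathcal F$ be a set of patterns, let $\mathbf c\in\mathbb R^n$, and let $v>0$. Give $\mathbf W$ the law on $\mathcal F$ proportional to $e^{-\|\mathbf x(\mathbf w)-\mathbf c\|^2/(2v)}$, and put $q=\frac1n\mathbb E\|\mathbf x(\mathbf W)-\mathbf c\|^2$. By Lemma 1 and the inequality $\ln(1+q)\le\ln v+(1+q)/v-1$,
$$\ln\sum_{\mathbf w\in\mathcal F}e^{-\|\mathbf x(\mathbf w)-\mathbf c\|^2/(2v)}=H(\mathbf W)-\frac{nq}{2v}\le n\Lambda+\frac n2\Big(\ln v+\frac1v-1\Big)+o(n).\tag{10}$$

The next lemma says that sums of codewords are at least as crowded as a Gaussian vector, up to an error caused by repeated users. Its proof combines a positive-definiteness argument, familiar from Gaussian energy bounds [16], with a removal of degenerate terms in the spirit of Ruzsa [17].

**Lemma 5.** Let $\mathbf X_1,\dots,\mathbf X_\ell$ be independent random vectors in $\mathbb R^n$ with $\|\mathbf X_i\|^2\le E$. Suppose that $m\to\infty$, $2m\le\ell$, and $2mE/n\to P'\in(0,\infty)$. Let $i_1,\dots,i_{2m}$ be distinct indices, chosen uniformly and independently of the vectors. For fixed $v>0$,
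$$\mathbb E\exp\Big(-\frac1{2v}\Big\|\sum_{r\le m}\mathbf X_{i_r}-\sum_{r>m}\mathbf X_{i_r}\Big\|^2\Big)\ge e^{-nC(P'/v)-o(n)}-\Big(\frac{16m^2}\ell\Big)^m.\tag{11}$$

*Proof:* See Appendix B.

Let $\mathbf X_i$ be a uniform codeword of user $i$ with a fair sign, and take $m=\lfloor k/2\rfloor$, so that $P'=P$. By (1), the last term in (11) is $e^{-n\beta/2+o(n)}$. It is negligible if $\ln(1+P/v)<\beta$.

The left-hand side of (11) is the average of $e^{-\|\mathbf x(\mathbf w)\|^2/(2v)}$ over the $\binom\ell{2m}(2M)^{2m}=e^{nR+o(n)}$ patterns with exactly $2m$ active users. Comparing with (10) for $\mathbf c=\mathbf 0$, we obtain
$$R-\Lambda\le\frac12\ln(v+P)+\frac1{2v}-\frac12\qquad\text{whenever }\ln(1+P/v)\le\beta,\tag{12}$$
where the boundary case follows by continuity in $v$.

For Theorem 3, take $v=1+\tau$. Then $1+P/v=1+\tau$ and $v+P=(1+\tau)^2$, so the RHS of (12) equals $C_*(P)$. Hence $\Lambda\ge R-C_*(P)$.

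For Part 3) of Theorem 1, let $\Lambda=0$. Lemma 1, applied to a uniform pattern with $k$ active users, gives $P\ge e^{2R}-1\ge e^{2\beta}-1$. Take $v=P/(e^\beta-1)$, so that $1/v\le e^{-\beta}$. Then (12) gives
$$P\ge(1-e^{-\beta})\,e^{2R+1-1/v}\ge(1-e^{-\beta})^2e^{2R+1}.\tag{13}$$
This completes the proofs of Theorems 1 and 3. ∎

### E. Proof of Theorem 2

Put $s=s_\beta$ and $\tau=1/s-1$. Then $P=(1-s)/s^2$ and $C_*(P)=\beta+(1-s)/2$. By Subsection III-B,
$$N_0\dot C\ge\frac{2(C_*(P)-\beta)}P=s^2.$$
Since $\ln s=s-1-\beta$, we have $s^2\ge e^{-2\beta-2}$. We also have $s^2=1-2\sqrt{2\beta}+O(\beta)$ as $\beta\to0$.

For the converse, consider codes with $\epsilon_n\to0$ and a positive rate per unit-energy. Fano's inequality for $k$ fixed users gives $(1-\epsilon_n)k\ln M\le nC(kE/n)+\ln2$. Hence $kE/n$ and $(k/n)\ln M$ are bounded, and (2) holds along a subsequence. The proofs above apply unchanged to subsequences. Let $\underline P(R)$ be the supremum of the lower bounds in Parts 2) and 3) of Theorem 1. Then
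$$N_0\dot C\le\sup_{R\ge\beta}\frac{2(R-\beta)}{\underline P(R)}.\tag{14}$$

The ratio in (14) is upper semicontinuous and vanishes at $R=\beta$ and at infinity. So its supremum is attained at some $R>\beta$. Since $\underline P(R)>e^{2R}-1$, this supremum is strictly less than
$$\max_{R\ge\beta}\frac{2(R-\beta)}{e^{2R}-1}=s_{2\beta}.\tag{15}$$
The maximum in (15) is attained at $e^{-2R}=s_{2\beta}$.

Inserting (13) in (14) and maximizing at $R=\beta+\frac12$ proves Part 2).

For Part 1), use (4) with $t=1$. There are absolute constants $c,R_0>0$ with $cR_0\le1$ such that, for $R\le R_0$, the logarithm of the ratio in (14) is at most $-\beta/R-2R+cR^2$. This is at most $-2\sqrt{2\beta}+9c\beta$ if $R\le3\sqrt\beta$, and at most $-3\sqrt\beta$ if $3\sqrt\beta\le R\le R_0$. For $R\ge R_0$, the ratio is at most $2R_0/(e^{2R_0}-1)<1$. Thus $N_0\dot C\le1-2\sqrt{2\beta}+O(\beta)$. ∎

## IV. Fixed Polarities and Open Questions

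Suppose now that only patterns with nonnegative entries occur. This is the channel of [3] with at most $k_n$ active users and maximal error probability. Denote its minimum SNR by $P^*_+(R)$.

**Theorem 4.** Assume (1), and let all polarities be $+1$.

1) Theorems 1 and 2 hold for the class of codes in which each user's codebook is closed under negation.

2) For unrestricted codebooks, $R\ge\beta$, and $R>0$,
$$\tfrac12(1-e^{-\beta})^2e^{2R+1}\le P^*_+(R)\le C_*^{-1}(R)\le e^{2R+1}.$$

*Proof:* The decoder of Subsection III-B recovers the signs, so each sign can carry a message bit. This gives achievability in both parts.

For the converse in Part 1), note that a user's codewords are distinct and nonzero once $\epsilon<\frac12$. Merging each pair $\{\mathbf x,-\mathbf x\}$ into one message gives a code in the sense of Definition 1 with $M/2$ messages. This does not change the limits in (2).

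For the lower bound in Part 2), let $\beta>0$. Lemma 1 and (10) still hold for nonnegative patterns. Split the users into $k$ sets of nearly equal size, and activate one uniformly chosen user from each set with a uniform message. Lemma 1, with $\mathbf c$ the mean of the sum, gives $P\ge e^{2R}-1$.

Apply Lemma 5 with $\mathbf X_i$ uniform on the codebook of user $i$, $m=k$, $P'=2P$, and $v=2P/(e^\beta-1)$. The two terms on the RHS of (11) are $e^{-n\beta/2-o(n)}$ and $e^{-n\beta+o(n)}$, so the first dominates. Fix the last $k$ indices and their codewords so that the conditional expectation in (11) is at least its average, and let $\mathbf c$ be the sum of these codewords. The first $k$ indices and their messages are then uniform over $\binom{\ell-k}kM^k=e^{nR+o(n)}$ nonnegative patterns. By (10), inequalities (12) and (13) hold with $2P$ in place of $P$. ∎

In particular, for $\beta\ge2$, every deterministic code with worst-case reliability on this channel needs strictly more energy than random activity requires.

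Three questions remain open. First, we have not shown that $P^*(R)=C_*^{-1}(R)$ at any fixed positive rate. For unique decoding, the bounds meet only in the two limits in (5). Second, for fixed polarities and unrestricted codebooks, we have determined neither the wideband slope nor the exact heavy-load factor. Third, (1) excludes $k_n\ln k_n=\Theta(n)$, where errors affecting single users also constrain the energy.

## Appendix A: Proof of Lemma 3

Let $\operatorname{mmse}(r)=\mathbb E\|\mathbf X-\hat{\mathbf X}_r\|^2$, which is nonincreasing in $r$. Duncan's theorem [18] states that $I(\mathbf X;\mathbf Y_{[0,1]})=\frac12\int_0^1\operatorname{mmse}(r)\,dr$. This equals $I(W;\mathbf X+\mathbf Z)$ because $\mathbf Y_1$ is a sufficient statistic. Since $\mathbf U_s=\mathbf B_s+\int_0^s(\mathbf X-\hat{\mathbf X}_r)\,dr$,
$$\mathbb E\langle\hat{\mathbf X}_s,\mathbf U_s\rangle=\mathbb E\langle\mathbf X,\mathbf U_s\rangle=\int_0^s\operatorname{mmse}(r)\,dr\ge s\int_0^1\operatorname{mmse}(r)\,dr.$$
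This proves Part 1).

In Part 2), averaging a posterior law returns the prior, so the marginals are preserved. Conditional independence gives $\mathbb E\langle\mathbf X_1,\mathbf X_2\rangle=c(T)$.

For a bounded adapted process $\mathbf a$, define
$$\mathcal E(\mathbf a)=\exp\Big(\int_0^T\langle\mathbf a_s,d\mathbf U_s\rangle-\frac12\int_0^T\|\mathbf a_s\|^2ds\Big).$$
It has mean one under Wiener measure.

Let $p$ be the prior law of $W$. The posterior probability of $w$ is proportional to $p(w)\exp(\langle\mathbf x(w),\mathbf Y_T\rangle-T\|\mathbf x(w)\|^2/2)$. By Itô's formula, the normalizing sum equals $\exp\big(\int_0^T\langle\hat{\mathbf X}_s,d\mathbf Y_s\rangle-\frac12\int_0^T\|\hat{\mathbf X}_s\|^2ds\big)$. Substituting $d\mathbf Y_s=d\mathbf U_s+\hat{\mathbf X}_sds$, the posterior probability becomes $p(w)\,\mathcal E(\mathbf x(w)-\hat{\mathbf X})$.

Put $\mathbf a_{i,s}=\mathbf x(w_i)-\hat{\mathbf X}_{i,s}$ for $i=1,2$. Relative to the product of the two priors and Wiener measure, the law $\mathbb Q$ of $(W_1,W_2,\mathbf U_{[0,T]})$ has density
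$$\mathcal E(\mathbf a_1)\,\mathcal E(\mathbf a_2)=\mathcal E(\mathbf a_1+\mathbf a_2)\exp\int_0^T\langle\mathbf a_{1,s},\mathbf a_{2,s}\rangle\,ds.$$
Let $\mathbb Q'$ have density $\mathcal E(\mathbf a_1+\mathbf a_2)$ relative to the same product. This density has mean one for each $(w_1,w_2)$. Hence $\mathbb Q'$ is a probability measure under which $W_1$ and $W_2$ are independent with their prior laws. By data processing,
$$I(W_1;W_2)\le D(\mathbb Q\|\mathbb Q')=\int_0^T\mathbb E_{\mathbb Q}\langle\mathbf X_1-\hat{\mathbf X}_{1,s},\mathbf X_2-\hat{\mathbf X}_{2,s}\rangle\,ds.$$
Conditioning on $\mathbf U_{[0,T]}$ replaces $\mathbf X_i$ by $\hat{\mathbf X}_{i,T}$. Both processes $\hat{\mathbf X}_i$ are martingales in the filtration of $\mathbf U$, so the integrand equals $c(T)-c(s)$. ∎

## Appendix B: Proof of Lemma 5

Let $\boldsymbol\Theta\sim\mathcal N(\mathbf 0,I/v)$, and let $\phi_i$ be the characteristic function of $\mathbf X_i$ evaluated at $\boldsymbol\Theta$. Put $\phi=\frac1\ell\sum_i\phi_i$. Define $z_{r,i}=\phi_i$ for $r\le m$ and $z_{r,i}=\overline{\phi_i}$ for $r>m$, and let
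$$D=\sum_{i_1,\dots,i_{2m}\text{ distinct}}\ \prod_{r=1}^{2m}z_{r,i_r}.$$
The mean of each summand is the expectation in (11) for those indices, and so it is nonnegative. There are at most $\ell^{2m}$ summands. Hence the left-hand side of (11) is at least $\ell^{-2m}\,\mathbb E[\operatorname{Re}D]$.

*Removing repeated indices.* The determinant of the matrix with entries $\mathbf 1\{i_r=i_s\}$ is one if the indices are distinct and zero otherwise. Expanding it over permutations $\pi$ of $\{1,\dots,2m\}$ gives
$$D=\sum_\pi\operatorname{sgn}(\pi)\prod_{\text{cycles }\kappa\text{ of }\pi}\ \sum_{i=1}^\ell\prod_{r\in\kappa}z_{r,i}.$$
Put $a=\ell|\phi|$ and $b=2m\sqrt\ell$. The identity permutation contributes $a^{2m}$. At most $(2m)^d$ permutations move exactly $d$ points. Each of them has at most $d/2$ nontrivial cycles, so it contributes at most $a^{2m-d}\ell^{d/2}$ in modulus. Therefore
$$|D-a^{2m}|\le\sum_{d=2}^{2m}a^{2m-d}b^d\le\tfrac12\max(a,2b)^{2m}.$$
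It follows that
$$\ell^{-2m}\operatorname{Re}D\ge\tfrac12|\phi|^{2m}-\tfrac12(16m^2/\ell)^m.\tag{16}$$

*Averaging over directions.* Let $\psi(z)=\mathbb E\cos(zV_1)$, where $\mathbf V$ is uniform on the unit sphere of $\mathbb R^n$. Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function $J_{n/2-1}$. It is classical [19, Ch. XV] that
$$\psi(z)=\prod_r\big(1-z^2/j_r^2\big),\qquad j_r>\frac n2-1,\qquad\sum_rj_r^{-2}=\frac1{2n}.$$
Since $E=o(n)$, these facts give
$$\psi(z)\ge\exp\Big(-(1+o(1))\frac{z^2}{2n}\Big)\quad\text{uniformly for }z^2\le4nE/v.$$

Let $\mathbf X$ and $\mathbf X'$ be independent, each with the average of the laws of the $\mathbf X_i$. Then $\|\mathbf X-\mathbf X'\|^2\le4E$ and $\mathbb E\|\mathbf X-\mathbf X'\|^2\le2E$. For $\rho^2\le n/v$, two applications of Jensen's inequality yield
$$\mathbb E\big[|\phi|^{2m}\,\big|\,\|\boldsymbol\Theta\|=\rho\big]\ge\big(\mathbb E\,\psi(\rho\|\mathbf X-\mathbf X'\|)\big)^m\ge e^{-(1+o(1))m\rho^2E/n}\ge e^{-P'\rho^2/2-o(n)}.$$
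Finally, with $\boldsymbol\Theta'\sim\mathcal N(\mathbf 0,I/(v+P'))$,
$$\mathbb E\big[e^{-P'\|\boldsymbol\Theta\|^2/2}\,\mathbf 1\{\|\boldsymbol\Theta\|^2\le n/v\}\big]=(1+P'/v)^{-n/2}\Pr\{\|\boldsymbol\Theta'\|^2\le n/v\},$$
and the last probability tends to one. Thus $\mathbb E|\phi|^{2m}\ge e^{-nC(P'/v)-o(n)}$. Together with (16), this proves (11). ∎

## Appendix C: Proof of Proposition 1

In [3], each user is active independently with probability $k/\ell$, messages are uniform, polarities are $+1$, and the joint error probability is averaged. Under (1), the entropy of the message vector is $nR+o(n)$. By [1, Lemmas 1 and 2], as used in the converse of [3, Theorem 1], the equivocation is $o(n)$ and the mutual information is at most $nC(P)+o(n)$. Hence $R\le C(P)$.

Conversely, let $R<C(P)$ and $E=nP/k$, and fix small $\gamma,\rho>0$. Every active user sends $\sqrt{\gamma E}$ in the first channel use. Since $E\to\infty$ and $k\to\infty$, with probability $1-o(1)$ the receiver learns the number $K$ of active users, and $K\le(1+\gamma)k$.

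The other $n-1$ symbols of each codeword are drawn independently from $\mathcal N(0,p)$ with $p=(1-2\gamma)E/n$. A user whose codeword violates the energy constraint sends only the pilot. This affects some active user with probability at most $ke^{-\Omega(n)}$.

The receiver uses maximum-likelihood decoding among the message vectors with $K$ active users. Gallager's bound [20] (see also [2]), summed over the number $r$ of replaced codewords, bounds the error probability by
$$\sum_{r=1}^KK^r(\ell M)^{\rho r}\exp\Big[-(n-1)\rho\,C\Big(\frac{rp}{1+\rho}\Big)\Big].$$
By the concavity of $C$ and $\ln k=o(n/k)$, for small $\gamma$ and $\rho$ the $r$-th term is at most $e^{-crn/k}$ for some $c>0$. So the sum vanishes, and the minimum SNR is $e^{2R}-1$. The capacity per unit-energy follows as in Subsection III-E and (15). ∎
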